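\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{numbers,sort&compress}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Algorithm}{Algorithm}
\newenvironment{Proof}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof.}]}{\hfill$\blacksquare$\end{trivlist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{frontmatter}

\title{The Exact Worst-case Two-level Convergence Factor of Jacobi-smoothed AMG for One-dimensional Multi-term Time Fractional Advection Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear system that arises at each step of a time-space finite element (FE) scheme for one-dimensional multi-term time fractional advection diffusion equations on a uniform spatial mesh. Yue et al. proved that a two-level algebraic multigrid (AMG) method converges uniformly for it under step size restrictions. For alternate-point coarsening with linear interpolation, we remove the restrictions and find the best constant. Firstly, the matrix is written as a positive superposition of Toeplitz matrices with rational symbols, whose boundary terms are computed exactly. Secondly, one Jacobi sweep with an explicit weight is shown to give a two-level factor of at most $1/3$ in the energy norm, for all fractional orders, coefficients and step sizes. On dyadically nested meshes, with one pre- and one post-smoothing sweep, the factor is at most $1/8$ for the W-cycle and at most $2/11$ for a cycle of cost $\mathcal{O}(M\log M)$, where $M$ is the number of elements. Finally, we prove that no Jacobi weight and no coarse space of at most half the dimension gives a worst-case two-level factor below $1/3$, and that the exact worst-case factor of linear interpolation with a prescribed weight $\omega$ is $\max\{1-\omega/2,\,2\omega-1\}$.
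\end{abstract}

\begin{keyword}
Multi-term time fractional advection diffusion equations, time-space finite element, algebraic multigrid, sharp convergence factor, Toeplitz matrices
\MSC[2010] 35R11\sep 65F10\sep 65F15\sep 65N55
\end{keyword}

\end{frontmatter}

\section{Introduction}

Fractional differential equations model transport with memory and long jumps. Their discretizations produce dense matrices, which are ill-conditioned unless the time step is very small. It is therefore valuable to have a solver whose speed can be guaranteed in advance for every choice of the model parameters.

We consider the multi-term time fractional advection diffusion equations (MTFADEs)
\begin{align}
 &\sum_{i=0}^s a_i\,{}_0^CD_t^{\alpha_i}u=K_1\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}
 +K_2\frac{\partial^{2\gamma}u}{\partial|x|^{2\gamma}}+f,\quad x\in\Omega=(a,b),~t\in(0,T],\label{eq-pde}\\
 &u(a,t)=u(b,t)=0,\qquad u(x,0)=\psi_0(x),\label{eq-bc}
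\end{align}
with Caputo derivatives in time and Riesz derivatives in space. The data are called \emph{admissible} if $0<\alpha_s<\cdots<\alpha_0<1$, $0<\beta<1/2<\gamma<1$, $a_0,K_1,K_2>0$ and $a_1,\dots,a_s\ge0$.

Yue, Xu, Shu, Liu and Bu \cite{Yue} discretized \eqref{eq-pde}-\eqref{eq-bc} by linear finite elements (FE) in time and space, with time steps $\tau_n$ and uniform mesh size $h$. They bounded the condition number from above and proposed an algebraic multigrid (AMG) method. Their convergence result \cite[Theorems 4 and 5]{Yue} bounds the energy norm of the two-level iteration with one post-smoothing sweep by $\sqrt{1-\sigma_1/\sigma_2}$, where $\sigma_1$ and $\sigma_2$ are the smoothing and accuracy constants of the Ruge-St\"uben theory. It covers direct interpolation and the linear interpolation that their algorithm employs. It requires a lower bound on $\tau_n^{\alpha_0}h^{-2\gamma}$ and, for small $\beta$, an upper bound on $h$, so that the coefficient matrix is an M-matrix.

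Much is known about the uniform convergence of related solvers. Pang and Sun analyzed a two-grid method for finite difference schemes \cite{PangSun}. Jiang and Xu proved level-independent V-cycle convergence for FE discretizations without regularity assumptions \cite{JiangXu}. Chen, Bu, Qi and Wang gave a V-cycle estimate independent of the time step for tempered Riesz problems \cite{CBQW}. For the integral fractional Laplacian, Borthagaray et al. constructed a BPX preconditioner that is robust in the order \cite{BNWX}, and Faustmann et al. proved uniform multigrid contraction on adaptive meshes \cite{FHMP}. Chen and Deng wrote a peridynamic matrix as a sum of Laplacian-like matrices and obtained an explicit two-grid bound, whose smallest value is $\sqrt{11/12}$ \cite[Theorem 3.11]{ChenDeng}. Ahmad et al. studied level independence for Riesz difference matrices and proposed a Jacobi weight based on the maximum of the symbol \cite{Ahmad}. These works show that a convergence factor or a condition number stays bounded. We know of none that identifies the worst-case factor for a fractional problem. For the one-dimensional Poisson equation, the two-level factor $1/3$ with weight $2/3$ follows from the classical sine mode analysis \cite{Hackbusch}. That analysis does not apply here, because sine modes are not eigenvectors of the fractional stiffness matrices.

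This paper determines the worst-case factor for the matrices of \cite{Yue}. With alternate-point coarsening, linear interpolation and one Jacobi sweep whose weight is given by the symbol at the frequency $2\pi/3$, the two-level factor is at most $1/3$ for all admissible data and all step sizes (Theorem \ref{th-two}). The Poisson bound thus holds for the whole family, boundary effects included, and no M-matrix property is needed. No other Jacobi weight, and no other coarse space of at most half the dimension, does better in the worst case (Theorem \ref{th-sharp}).

Section 2 recalls the scheme and proves the matrix inequality on which these results rest. Section 3 contains a two-sided condition number estimate, the two-level theorem and its multilevel consequences. Section 4 proves sharpness, and Section 5 concludes.

Throughout, $(\cdot,\cdot)$ is the Euclidean inner product, $\cI$ is the identity, and inequalities between symmetric matrices refer to quadratic forms. We write $\|x\|_{\cA}=(\cA x,x)^{1/2}$ and use the same symbol for the induced matrix norm.

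\section{Time-space FE matrices for MTFADEs}

\subsection{Reminder on the scheme and its symbol}

Let $h=(b-a)/M$, and let $\phi_1,\dots,\phi_{M-1}$ be the hat functions at the interior nodes, extended by zero. The scheme of \cite{Yue} uses trial functions that are piecewise linear in time and test functions that are piecewise constant in time. At step $n$ it requires the solution of a system $\cA\,\mathcal{U}=\mathcal{F}$ with
\begin{equation}\label{eq-A}
 \cA=c_0A_h^0+c_1A_h^\beta+c_2A_h^\gamma,
\end{equation}
where
\[
 c_0=\sum_{i=0}^sa_i\frac{\Gamma(3-\alpha_0)}{\Gamma(3-\alpha_i)}\tau_n^{\alpha_0-\alpha_i},\qquad
 c_j=\frac{K_j}{2}\Gamma(3-\alpha_0)\tau_n^{\alpha_0},\quad j=1,2.
\]
Here $A_h^0$ is the mass matrix. For $\mu=\beta,\gamma$, in terms of left and right Riemann-Liouville derivatives,
\begin{align*}
 (A_h^\mu)_{ij}&=\frac{({}_xD_L^\mu\phi_i,{}_xD_R^\mu\phi_j)_{L^2(\Omega)}+({}_xD_R^\mu\phi_i,{}_xD_L^\mu\phi_j)_{L^2(\Omega)}}{2\cos(\mu\pi)}\\
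 &=\frac1{2\pi}\int_{\mathbb{R}}|\xi|^{2\mu}\hat\phi_i(\xi)\overline{\hat\phi_j(\xi)}\,d\xi .
\end{align*}
The second equality is Plancherel's identity, as in \cite{ErvinRoop}: the two derivatives have the Fourier multipliers $(\pm\mathrm{i}\xi)^\mu$, and the product of a left and a right derivative vanishes outside $\overline\Omega$. We use the last integral to define $A_h^\mu$ for all $\mu\in[0,1]$.

Symbols will be written as functions of $z=2-2\cos\theta\in(0,4]$. For a bounded function $g$, let $T_m(g)$ be the $m\times m$ Toeplitz matrix with entries
\[
 \frac1{2\pi}\int_{-\pi}^{\pi}g(2-2\cos\theta)\cos((i-j)\theta)\,d\theta .
\]
It is positive definite if $g>0$. Put $L=T_m(z)=\mathrm{tridiag}(-1,2,-1)$. In general $T_m(g)$ differs from the matrix function $g(L)$.

Since $|\hat\phi_i(\xi/h)|=h(2-2\cos\xi)/\xi^2$, periodization gives
\begin{equation}\label{eq-F}
 A_h^\mu=h^{1-2\mu}T_{M-1}(F_\mu),\qquad F_\mu(z)=z^2\sum_{k\in\mathbb{Z}}|\xi_k|^{2\mu-4},\quad \xi_k=\theta+2k\pi .
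\end{equation}
In particular $F_0=(6-z)/6$ and $F_1=z$. Hence $\cA=T_{M-1}(F)$ with
\[
 F=c_0hF_0+c_1h^{1-2\beta}F_\beta+c_2h^{1-2\gamma}F_\gamma .
\]
The point $z=3$, that is $\theta=2\pi/3$, will play a special role. The numbers $|1+3k|$ run once through the positive integers not divisible by $3$. Therefore
\begin{equation}\label{eq-zeta}
 F_\mu(3)=9\,(2\pi)^{2\mu-4}\,(3^{4-2\mu}-1)\,\zeta(4-2\mu),
\end{equation}
where $\zeta$ is the Riemann zeta function.

\subsection{Characterizations of the coefficient matrix}

For $\eta\ge0$ let
\[
 g_\eta(z)=\frac{z(6-z)}{\eta+z},\qquad\text{so that}\qquad g_\eta(3)=\frac9{\eta+3}.
\]

\begin{Definition}
The class $\cC$ consists of the nonzero functions
\[
 g(z)=cz+\int_{[0,\infty)}g_\eta(z)\,d\rho(\eta),
\]
where $c\ge0$, $\rho$ is a nonnegative measure and $g(3)<\infty$.
\end{Definition}

From $(\eta+3)z(6-z)\le9\eta+18z\le18(\eta+z)$ we get $g_\eta\le2g_\eta(3)$. Consequently
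\begin{equation}\label{eq-stab}
 0<g(z)\le2g(3)\qquad\text{for } g\in\cC,~0<z\le4 .
\end{equation}
We shall repeatedly use the following \emph{reduction principle}. An inequality that is linear in $g(3)$ and in the entries of $T_m(g)$ and $g(L)$ holds on $\cC$ once it holds for $g=z$ and for $g=g_\eta$ with $\eta>0$. Indeed, it passes to $g_0$ by dominated convergence, and then to superpositions by Fubini's theorem.

\begin{Lemma}\label{lem-rep}
$F_\mu\in\cC$ for every $\mu\in[0,1]$. In particular, $F\in\cC$.
\end{Lemma}

\begin{Proof}
We have $F_0=g_0/6$ and $F_1=z$. For $0<\mu<1$ we insert into \eqref{eq-F} the standard formula
\[
 |\xi|^{2\mu}=\frac{2\sin(\mu\pi)}{\pi}\int_0^\infty\frac{\xi^2}{\xi^2+\sigma^2}\,\sigma^{2\mu-1}d\sigma .
\]
With $\eta=2\cosh\sigma-2$, the classical partial fraction expansions read
\[
 \sum_k\frac1{\xi_k^2}=\frac1z,\qquad \sum_k\frac1{\xi_k^2+\sigma^2}=\frac{\sinh\sigma}{\sigma(\eta+z)} .
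\]
Since $z^2/(\eta+z)=(6z-\eta g_\eta)/(6+\eta)$, they give
\[
 z^2\sum_k\frac{1}{\xi_k^2(\xi_k^2+\sigma^2)}=\frac{(1-6\varphi)z+\eta\varphi\,g_\eta(z)}{\sigma^2},\qquad
 \varphi=\frac{\sinh\sigma}{\sigma(6+\eta)} .
\]
The inequality $6\varphi\le1$ means $3\sinh\sigma\le\sigma(2+\cosh\sigma)$, which follows by comparing Taylor coefficients. Both coefficients are thus nonnegative, and Tonelli's theorem finishes the proof.
\end{Proof}

For $\eta>0$, let $q\in(0,1)$ be defined by $q+q^{-1}=2+\eta$. The Fourier coefficients of $1/(\eta+z)$ are $q^{|l|+1}/(1-q^2)$, $l\in\mathbb{Z}$, and
\begin{equation}\label{eq-pf}
 g_\eta(z)=6+\eta-z-\frac{\eta(6+\eta)}{\eta+z}.
\end{equation}

\begin{Lemma}\label{lem-diag}
Let $g\in\cC$, and write $T_m(g)=d\,\cI+B+B^T$ with $B$ strictly lower triangular. Then
\[
 \tfrac23\,g(3)\le d\le\tfrac43\,g(3),\qquad \|B\|_2\le d/2 .
\]
\end{Lemma}

\begin{Proof}
The last claim says that $(Bx,y)\le d/2$ for all unit vectors $x,y$. So the reduction principle applies to all three inequalities. They are clear for $g=z$.

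Let $g=g_\eta$ with $\eta>0$, and put $\chi=(1+4q+q^2)/(1+q)$. By \eqref{eq-pf}, $d=2\chi-2$, so that
\[
 \frac{d}{g_\eta(3)}=\frac29\cdot\frac{3+4q+4q^2+q^3}{1+q}.
\]
The last fraction lies in $[3,6]$ for $0<q<1$. Again by \eqref{eq-pf}, $B$ is a finite section of the Toeplitz operator with symbol
\[
 w\Big(1-\chi\frac{1-q}{1-qw}\Big),\qquad |w|=1.
\]
The bracket describes a circle, one diameter of which joins the real points $1-\chi$ and $1-\chi(1-q)/(1+q)$. Since $\chi\ge1+q$, both points lie in $[1-\chi,\chi-1]$. Hence $\|B\|_2\le\chi-1=d/2$.
\end{Proof}

We next compute the difference between $T_m(g_\eta)$ and $g_\eta(L)$. Let $m\ge3$ be odd, and let $e_1,\dots,e_m$ be the coordinate vectors. The space $\mathbb{R}^m$ is the orthogonal sum of the subspaces $\mathbb{R}^m_\pm=\{x:x_{m+1-i}=\pm x_i\}$, and both are invariant under symmetric Toeplitz matrices. We fix a sign and put $e=(e_1\pm e_m)/\sqrt2$.

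The matrix $\mathrm{diag}((-1)^{i-1})$ conjugates $L$ into $4\cI-L$ and fixes every vector that vanishes at the even indices. For two such vectors $y,y'$ and any function $p$ on $(0,4)$, we therefore have
\begin{equation}\label{eq-sym}
 (p(L)y,y')=(p(4\cI-L)y,y')=(\overline p(L)y,y'),\qquad \overline p(z):=\frac{p(z)+p(4-z)}2 .
\end{equation}
The vector $e$ is of this kind.

\begin{Lemma}\label{lem-rank}
Let $m\ge3$ be odd, $\eta>0$ and $G=T_m(g_\eta)$. Put
\[
 w_1=L^{-1}(6\cI-L)^{-1}e,\qquad w_2=(\eta\cI+L)^{-1}e .
\]
Then $(L^{-1}e,e)\le1$. Moreover, there are $\Delta_1,\Delta_2>0$ with $2\Delta_1-\Delta_2\ge\frac47\eta$ such that, on $\mathbb{R}^m_\pm$,
\begin{equation}\label{eq-rank}
 G=g_\eta(L)-\frac{\eta(6+\eta)}{\Delta_2}w_2w_2^T,\qquad
 G^{-1}=g_\eta(L)^{-1}+\frac{\eta(6+\eta)}{\Delta_1}w_1w_1^T .
\end{equation}
As a consequence,
\begin{equation}\label{eq-half}
 \tfrac12\,g(L)\le T_m(g)\le g(L)\qquad\text{for all } g\in\cC .
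\end{equation}
\end{Lemma}

\begin{Proof}
Let $k_\eta=((\eta\cI+L)^{-1}e,e)$ for $\eta\ge0$. For $\eta>0$, the solution of $(\eta\cI+L)x=e_1\pm e_m$ is $x_i=(q^i\pm q^{m+1-i})/(1\pm q^{m+1})$. Thus
\[
 k_\eta=\frac{q\pm q^m}{1\pm q^{m+1}} .
\]
For $\eta=0$ the solution is affine in $i$. This gives $k_0=1$ for the upper sign and $k_0=1-2/(m+1)$ for the lower sign. We claim that
\begin{equation}\label{eq-k}
 k_\eta\le k_0\le1,\qquad q-k_\eta\le1-k_0,\qquad k_2\le\tfrac27 .
\end{equation}
The first statement is clear. For the upper sign $k_\eta\ge q$, and for the lower sign
\[
 q-k_\eta=\frac{q^m}{1+q^2+\cdots+q^{m-1}}\le\frac2{m+1}.
\]
This proves the second statement. For $\eta=2$ we have $q+q^{-1}=4$. Since $(q+t)/(1+qt)$ increases with $t$ and $\pm q^m\le q^3$, we obtain $k_2\le(q+q^{-1})/(q^2+q^{-2})=2/7$.

Direct multiplication shows that
\[
 T_m\Big(\frac1{\eta+z}\Big)^{-1}=\eta\cI+L-q(e_1e_1^T+e_me_m^T),
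\]
which acts on $\mathbb{R}^m_\pm$ as $\eta\cI+L-q\,ee^T$. The Sherman-Morrison formula and \eqref{eq-pf} give the first identity in \eqref{eq-rank}, with $\Delta_2=q^{-1}-k_\eta>0$.

Next, $g_\eta(L)^{-1}w_2=w_1$, and
\[
 \frac{\eta(6+\eta)}{z(6-z)(\eta+z)}=\frac{6+\eta}{6z}+\frac{\eta}{6(6-z)}-\frac1{\eta+z}.
\]
By \eqref{eq-sym}, $((6\cI-L)^{-1}e,e)=k_2$. Therefore
\[
 \Delta_1:=\Delta_2-\eta(6+\eta)(w_1,w_2)=q^{-1}-k_0-\frac\eta6(k_0+k_2).
\]
From \eqref{eq-k} we deduce
\[
 2\Delta_1-\Delta_2=q^{-1}+k_\eta-2k_0-\frac\eta3(k_0+k_2)\ge q^{-1}+q-2-\frac37\eta=\frac47\eta .
\]
In particular $\Delta_1>0$, and a second use of the Sherman-Morrison formula gives the second identity in \eqref{eq-rank}.

Finally, for $x\in\mathbb{R}^m_\pm$, the Cauchy-Schwarz inequality yields
\[
 \frac{\eta(6+\eta)}{\Delta_2}(w_2,x)^2\le\frac{\Delta_2-\Delta_1}{\Delta_2}(g_\eta(L)x,x)\le\frac12(g_\eta(L)x,x).
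\]
This holds for both signs and proves \eqref{eq-half} for $g_\eta$. The case $g=z$ is trivial, so the reduction principle applies.
\end{Proof}

The boundary terms in \eqref{eq-rank} will be controlled by a polynomial inequality. Define
\begin{align*}
 Q&=\eta^2+4\eta+v,\\
 X&=(192-32v-4v^2+2v^3)\eta^2+(336v-68v^2)\eta+18v^2(4-v),\\
 Y&=(24-2v)\eta^2+(120-18v-v^2)\eta+3v(4-v).
\end{align*}

\begin{Lemma}\label{lem-poly}
If $\eta\ge0$ and $0\le v\le4$, then $7vY^2\le4(12+v)QX$.
\end{Lemma}

\begin{Proof}
Comparing the coefficients of the powers of $\eta$ verifies the identity
\begin{align*}
 4(12+v)QX-7vY^2={}&4\eta^4\,(2304-1200v+88v^2+13v^3+2v^4)\\
 &+\eta\,\big[(192-72v)\eta-v(72-2v)\big]^2\\
 &+\eta^3v\,(384+1024v-120v^2+4v^3)\\
 &+\eta^2v\,(576+10080v-940v^2-328v^3+v^4)\\
 &+\eta v^2(4-v)(1152+1320v+42v^2)\\
 &+v^3(4-v)(612+135v).
\end{align*}
On $[0,4]$ we have $120v\le1024$ and $940v+328v^2\le9008$. So the last five terms are nonnegative. With $t=v-3$, the quartic in the first term equals
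\[
 9-105t+313t^2+37t^3+2t^4 .
\]
It is positive for $t\ge0$ because $105^2<4\cdot9\cdot313$. It is positive for $-3\le t\le0$ because $313+37t>0$ there.
\end{Proof}

We can now prove the central inequality. A splitting of $\{1,\dots,m\}$ into C-points and F-points is called \emph{alternating} if the F-points are exactly the odd indices or exactly the even indices.

\begin{Theorem}\label{th-key}
Let $m\ge2$, $g\in\cC$, $G=T_m(g)$ and $\nu=g(3)$. If $y\in\mathbb{R}^m$ vanishes at the C-points of an alternating splitting and $r=Ly$, then
\begin{equation}\label{eq-key}
 \frac1\nu(Gr,r)+\frac{8\nu}9(G^{-1}r,r)\le2(r,r).
\end{equation}
\end{Theorem}

\begin{Proof}
\emph{Step 1: reductions.} The maximum of $2\nu(r,x)-(Gx,x)$ over $x$ is $\nu^2(G^{-1}r,r)$. Hence \eqref{eq-key} is equivalent to
\begin{equation}\label{eq-lin}
 (Gr,r)+\tfrac89\big[2\nu(r,x)-(Gx,x)\big]\le2\nu(r,r)\qquad\text{for all }x\in\mathbb{R}^m .
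\end{equation}
This is linear in $g$, so it suffices to treat $g=z$ and $g=g_\eta$ with $\eta>0$.

If an end point is a C-point, we add an F-point beyond it and extend $x$ and $y$ by zero. Since $y$ vanishes at that C-point, the new vector $Ly$ is the zero extension of $r$. No term of \eqref{eq-lin} changes. We may thus assume that $m\ge3$ is odd and that $y$ vanishes at the even indices. The components of $y$ in $\mathbb{R}^m_+$ and $\mathbb{R}^m_-$ then have the same property, and they decouple in \eqref{eq-key}. So we may also assume that $y\in\mathbb{R}^m_\pm$.

Let $\mathcal{D}$ be the right side of \eqref{eq-key} minus its left side.

\emph{Step 2: the case $g=z$.} Here $\nu=3$ and $\mathcal{D}=(p(L)y,y)$ with $p(z)=-z(z-2)(z-4)/3$. Since $\overline p=0$, \eqref{eq-sym} gives $\mathcal{D}=0$.

\emph{Step 3: the boundary terms for $g=g_\eta$.} Now $\nu=9/(\eta+3)$. Put
\[
 p_1(z)=z^2\Big(2-\frac{g_\eta(z)}\nu-\frac{8\nu}{9g_\eta(z)}\Big),\qquad
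 p_2(z)=\frac4{3(6-z)}-\frac{z}{\nu(\eta+z)},
\]
and let $b_1=\frac43(r,w_1)$ and $b_2=(r,w_2)/\nu$. Then $b_1-b_2=(p_2(L)y,e)$, and \eqref{eq-rank} gives
\[
 \mathcal{D}=(p_1(L)y,y)-\eta(6+\eta)\nu\Big(\frac{b_1^2}{2\Delta_1}-\frac{b_2^2}{\Delta_2}\Big).
\]
By the Cauchy-Schwarz inequality and Lemma \ref{lem-rank},
\[
 \frac{b_1^2}{2\Delta_1}-\frac{b_2^2}{\Delta_2}\le\frac{(b_1-b_2)^2}{2\Delta_1-\Delta_2}\le\frac7{4\eta}(b_1-b_2)^2 .
\]
Using \eqref{eq-sym}, we arrive at
\[
 \mathcal{D}\ge(\overline{p_1}(L)y,y)-\tfrac74(6+\eta)\nu\,(\overline{p_2}(L)y,e)^2 .
\]
Let $v=v(z)=z(4-z)$, which lies in $(0,4]$ on the spectrum of $L$. As $\overline{1/z}=2/v$, we have $2(v(L)^{-1}e,e)=(L^{-1}e,e)\le1$. Another use of the Cauchy-Schwarz inequality gives
\[
 (\overline{p_2}(L)y,e)^2\le\tfrac12\big(v(L)\,\overline{p_2}(L)^2y,y\big).
\]
Hence $\mathcal{D}\ge0$ follows from the scalar inequality
\begin{equation}\label{eq-scalar}
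 \tfrac78(6+\eta)\,\nu\,v\,\overline{p_2}^{\,2}\le\overline{p_1}\qquad\text{on }(0,4).
\end{equation}

\emph{Step 4: the scalar inequality.} The numbers $z$ and $4-z$ have sum $4$ and product $v$. In particular, $(\eta+z)(\eta+4-z)=Q$ and $(6-z)(2+z)=12+v$. It follows that
\[
 \overline{z^2}=8-v,\qquad \overline{1/(6-z)}=\frac4{12+v},\qquad \overline{z/(\eta+z)}=\frac{2\eta+v}Q,
\]
\[
 \overline{z^2g_\eta}=\frac{\eta(64-4v-v^2)+16v}{Q},\qquad
 \overline{z^2/g_\eta}=\frac{\eta(12-v)+48-8v}{12+v}.
\]
Substituting these expressions, we find
\[
 \overline{p_1}=\frac{(\eta+6)X}{18(\eta+3)(12+v)Q},\qquad \overline{p_2}=\frac{Y}{9(12+v)Q}.
\]
So \eqref{eq-scalar} is equivalent to $7vY^2\le4(12+v)QX$, which is Lemma \ref{lem-poly}.
\end{Proof}

\section{Two-sided condition number estimation and AMG with an adaptive weight}

\subsection{Two-sided condition number estimation}

In \cite[Theorem 3]{Yue}, $\kappa(\cA)$ is bounded above by a multiple of $1+\tau_n^{\alpha_0}h^{-2\gamma}$. The comparison \eqref{eq-half} gives matching bounds with absolute constants. A comparison of this type, based on a Toeplitz-minus-Hankel splitting, was proved for Riesz difference matrices by Huang, Lin, Ng and Sun \cite{HLNS}. Put
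\[
 \Psi(\xi)=c_0+c_1\xi^{2\beta}+c_2\xi^{2\gamma}.
\]

\begin{Theorem}\label{th-cond}
Let $M\ge4$ be even. For all admissible data and all $\tau_n>0$,
\[
 \frac16\,\frac{\Psi(2/h)}{\Psi(\pi/(b-a))}\le\kappa(\cA)\le6\,\frac{\Psi(2/h)}{\Psi(\pi/(b-a))}.
\]
\end{Theorem}

\begin{Proof}
Let $0<\theta\le\pi$. In \eqref{eq-F} we have $|\xi_k|\ge\theta$, so $F_\mu\ge\theta^{2\mu}F_0\ge\theta^{2\mu}/3$. H\"older's inequality gives $F_\mu\le F_0^{1-\mu}F_1^\mu\le z^\mu$. Since $\sqrt z\le\min\{\theta,2\}$,
\[
 \frac h3\Psi(\theta/h)\le F(z)\le h\,\Psi(\min\{\theta,2\}/h).
\]
The eigenvalues of $L$ correspond to $\theta=j\pi/M$, $j=1,\dots,M-1$, and $(M-1)\pi/M>2$. By \eqref{eq-half}, both
\[
 \frac{\lambda_{\min}(\cA)}{h\Psi(\pi/(b-a))}\qquad\text{and}\qquad\frac{\lambda_{\max}(\cA)}{h\Psi(2/h)}
\]
lie in $[1/6,1]$.
\end{Proof}

For a fixed equation, $\tau_n\le T$ and even $M\ge4$, the order $1+\tau_n^{\alpha_0}h^{-2\gamma}$ is therefore exact.

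\subsection{Two-level convergence analysis}

For an interpolation matrix $\cP$ of full column rank, the coarse-grid correction
\[
 \Pi=\cI-\cP(\cP^T\cA\cP)^{-1}\cP^T\cA
\]
is the $\cA$-orthogonal projection onto $\{x:\cP^T\cA x=0\}$. The two-level V(0,1)-cycle with smoothing iteration matrix $\cS$ has the iteration matrix $\cS\Pi$.

Given an alternating splitting, \emph{linear interpolation} keeps the values at C-points. It assigns to each F-point the mean of its two neighbours, the boundary values being zero. This is the modified interpolation of \cite{Yue}.

Write $\cA=d\,\cI+B+B^T$ as in Lemma \ref{lem-diag}. Damped Jacobi relaxation and Gauss-Seidel relaxation in the natural ordering have the iteration matrices
\[
 \cS_\omega=\cI-\frac\omega d\cA,\qquad \cS_{GS}=\cI-(d\,\cI+B)^{-1}\cA .
\]
We choose the weight
\begin{equation}\label{eq-weight}
 \omega_*=\frac d\nu,\qquad \nu=F(3)=\frac{c_0h}2+c_1h^{1-2\beta}F_\beta(3)+c_2h^{1-2\gamma}F_\gamma(3),
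\end{equation}
where $F_\beta(3)$ and $F_\gamma(3)$ are given by \eqref{eq-zeta}. Lemmas \ref{lem-rep} and \ref{lem-diag} show that $2/3\le\omega_*\le4/3$.

\begin{Theorem}\label{th-two}
Let $M\ge3$, and let $\cP$ be the linear interpolation of an alternating splitting. For all admissible data and all $\tau_n>0$,
\begin{equation}\label{eq-main}
 \|\cS_{\omega_*}\Pi\|_{\cA}\le\frac13 .
\end{equation}
Moreover, for every $\omega>0$,
\begin{equation}\label{eq-omega}
 \|\cS_\omega\Pi\|_{\cA}\le\Big|1-\frac\omega{\omega_*}\Big|+\frac{\omega}{3\omega_*}\le\max\Big\{1-\frac\omega2,\,2\omega-1\Big\},
\end{equation}
and $\|\cS_{GS}\Pi\|_{\cA}\le3/5$.
\end{Theorem}

\begin{Proof}
The rows of $L\cP$ at the F-points are zero. Thus $\cP^TLy=0$ whenever $y$ vanishes at the C-points. By counting dimensions, every element of $\ker\cP^T$ has this form.

Let $x$ be in the range of $\Pi$, and let $r=\cA x$. Then $r\in\ker\cP^T$, and Lemma \ref{lem-rep} and Theorem \ref{th-key} give
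\[
 \|\cS_{\omega_*}x\|_{\cA}^2=(\cA^{-1}r,r)-\frac2\nu(r,r)+\frac1{\nu^2}(\cA r,r)
 \le\frac19(\cA^{-1}r,r)=\frac19\|x\|_{\cA}^2 .
\]
Since $\|\Pi\|_{\cA}\le1$, this proves \eqref{eq-main}.

With $\vartheta=\omega/\omega_*$ we have $\cS_\omega=(1-\vartheta)\cI+\vartheta\cS_{\omega_*}$, which gives the first inequality in \eqref{eq-omega}. The second follows from
\[
 |1-\vartheta|+\frac\vartheta3=\max\Big\{1-\frac{2\vartheta}3,\,\frac{4\vartheta}3-1\Big\},\qquad \frac{3\omega}4\le\vartheta\le\frac{3\omega}2 .
\]

For Gauss-Seidel relaxation and the same $x$ and $r$,
\[
 \|\cS_{GS}x\|_{\cA}^2=\|x\|_{\cA}^2-d\,\|(d\,\cI+B)^{-1}r\|_2^2
 =\|x\|_{\cA}^2-\big((\cA+d^{-1}BB^T)^{-1}r,r\big).
\]
By Lemma \ref{lem-diag}, $d^{-1}BB^T\le(d/4)\cI\le(\nu/3)\cI$. Hence
\[
 \|\cS_{GS}x\|_{\cA}^2\le\big(\cA(\cI+3\cA/\nu)^{-1}x,x\big).
\]
For $\lambda\ge0$ we have
\[
 \frac7{25}+\frac{18}{25}(1-\lambda)^2-\frac1{1+3\lambda}=\frac{\lambda(39-90\lambda+54\lambda^2)}{25(1+3\lambda)}\ge0,
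\]
because $90^2<4\cdot39\cdot54$. Applying this to the eigenvalues of $\cA/\nu$, we obtain
\[
 \|\cS_{GS}x\|_{\cA}^2\le\frac7{25}\|x\|_{\cA}^2+\frac{18}{25}\|\cS_{\omega_*}x\|_{\cA}^2\le\frac9{25}\|x\|_{\cA}^2 .
\]
\end{Proof}

\begin{Remark}
The proof uses only that the symbol belongs to $\cC$. Theorem \ref{th-two} therefore holds for every matrix $T_m(g)$ with $g\in\cC$ and $m\ge2$, with $\nu=g(3)$. This includes positive combinations of any number of matrices $A_h^\mu$ with $0\le\mu\le1$. It also includes the fractional centered difference matrices $T_m(z^\mu)$, $0<\mu<1$, because
\[
 z^\mu=\frac{\sin(\mu\pi)}\pi\int_0^\infty\frac{z}{\eta+z}\,\eta^{\mu-1}d\eta,\qquad \frac z{\eta+z}=\frac{z+g_\eta(z)}{6+\eta}.
\]
\end{Remark}

\subsection{The multilevel algorithm}

Let $M=2^JM_c$ with $J\ge1$ and $M_c\ge2$. On each level we take the even indices as C-points and let $\cP_k$ be the linear interpolation. Put $\cA_0=\cA$ and $\cA_{k+1}=\cP_k^T\cA_k\cP_k$. The FE spaces are nested, and $\cP_k$ represents their inclusion. So $\cA_k$ is the matrix \eqref{eq-A} with the same $c_0,c_1,c_2$ and with $h$ replaced by $2^kh$.

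\begin{Algorithm}\label{alg}
AMG with the adaptive weight and cycle indices $\ell_k\in\{1,2\}$.
\begin{description}
 \item[Step 1.] Setup phase. For $k=0,\dots,J$, store the first column of $\cA_k$, and compute $\nu_k$ from \eqref{eq-weight} with $h$ replaced by $2^kh$.
 \item[Step 2.] Solve phase. One cycle for $\cA_k\mathcal{U}_k=\mathcal{F}_k$ is an exact solve if $k=J$. Otherwise it has three parts.
 \begin{description}
  \item[2.1] Replace $\mathcal{U}_k$ by $\mathcal{U}_k+(\mathcal{F}_k-\cA_k\mathcal{U}_k)/\nu_k$.
  \item[2.2] Set $\mathcal{F}_{k+1}=\cP_k^T(\mathcal{F}_k-\cA_k\mathcal{U}_k)$. Run $\ell_k$ cycles on level $k+1$, starting from $\mathcal{U}_{k+1}=0$, and add $\cP_k\mathcal{U}_{k+1}$ to $\mathcal{U}_k$.
  \item[2.3] Repeat 2.1.
 \end{description}
\end{description}
\end{Algorithm}

The passage from two levels to many is the standard perturbation argument \cite{Hackbusch,Notay}. The idea of repeating the coarse iteration only on selected levels is also known, see \cite{NotayVass}.

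\begin{Theorem}\label{th-multi}
Let $\cE_0$ be the iteration matrix of Algorithm \ref{alg} on the finest level. For all admissible data, all $\tau_n>0$ and all $J$, the following hold.
\begin{enumerate}
 \item If $\ell_k=2$ for all $k$ (the W-cycle), then $\|\cE_0\|_{\cA}\le1/8$.
 \item If $\ell_k=2$ for even $k$ and $\ell_k=1$ for odd $k$, then $\|\cE_0\|_{\cA}\le2/11$. For bounded $M_c$, this cycle needs $\mathcal{O}(M\log M)$ operations and $\mathcal{O}(M)$ storage.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Let $\cS_k=\cI-\cA_k/\nu_k$, and let $\Pi_k$ be the coarse-grid correction on level $k$. The iteration matrices satisfy $\cE_J=0$ and
\[
 \cE_k=\cS_k\big(\Pi_k+\cP_k\cE_{k+1}^{\ell_k}\cA_{k+1}^{-1}\cP_k^T\cA_k\big)\cS_k .
\]
By induction, $\cE_k$ is self-adjoint and nonnegative in the $\cA_k$-inner product. Put $\delta_k=\|\cE_k\|_{\cA_k}$, and suppose that $\delta:=\delta_{k+1}^{\ell_k}\le1$. Then
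\begin{align*}
 (\cA_k\cE_kx,x)&\le\|\Pi_k\cS_kx\|_{\cA_k}^2+\delta\|(\cI-\Pi_k)\cS_kx\|_{\cA_k}^2\\
 &=(1-\delta)\|\Pi_k\cS_kx\|_{\cA_k}^2+\delta\|\cS_kx\|_{\cA_k}^2 .
\end{align*}
The operator $\Pi_k\cS_k$ is the adjoint of $\cS_k\Pi_k$, so its norm is at most $1/3$ by Theorem \ref{th-two}. Also $\|\cS_k\|_{\cA_k}\le1$ by \eqref{eq-stab}. Hence
\[
 \delta_k\le\tfrac19+\tfrac89\,\delta_{k+1}^{\ell_k}.
\]
The first statement follows by induction from $\frac19+\frac89\cdot\frac1{64}=\frac18$. In the second case, induction gives $\delta_k\le\frac3{11}$ for odd $k$ and $\delta_k\le\frac2{11}$ for even $k$, since
\[
 \frac19+\frac89\cdot\frac2{11}=\frac3{11},\qquad \frac19+\frac89\cdot\frac9{121}=\frac{193}{1089}<\frac2{11}.
\]
In this case level $k$ is visited $2^{\lceil k/2\rceil}$ times. With the fast Fourier transform for Toeplitz products, one visit costs $\mathcal{O}(2^{-k}M\log M)$ operations, and level $k$ needs $\mathcal{O}(2^{-k}M)$ storage. Summation over $k$ completes the proof.
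\end{Proof}

For example, 17 cycles of the second kind always reduce the energy norm of the error by a factor of at least $10^{12}$ in exact arithmetic.

\section{Sharpness results}

We now show that the Jacobi bounds of Theorem \ref{th-two} cannot be improved. Suprema in this section run over all admissible data, all $\tau_n>0$ and all $M\ge3$. The second part of the next theorem uses the min-max argument behind optimal coarse spaces \cite{XuZik}.

\begin{Theorem}\label{th-sharp}
\begin{enumerate}
 \item For linear interpolation from the even indices and every $\omega>0$,
 \[
  \sup\|\cS_\omega\Pi\|_{\cA}=\max\Big\{1-\frac\omega2,\,2\omega-1\Big\}.
 \]
 In particular, the best weight that does not depend on the problem is $\omega=4/5$, with worst-case factor $3/5$.
 \item Let the infimum run over all real $\omega$ and all matrices $\cP$ of full column rank with at most $(M-1)/2$ columns. Then
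 \[
  \sup\;\inf_{\omega,\cP}\|\cS_\omega\Pi\|_{\cA}=\frac13 .
 \]
\end{enumerate}
\end{Theorem}

\begin{Proof}
Both upper bounds are contained in Theorem \ref{th-two}. For the lower bounds, fix an even $M\ge4$. The norm $\|\cS_\omega\Pi\|_{\cA}$ is continuous in $\cA$ and does not change when $\cA$ is multiplied by a positive number. Up to such factors, two matrices are limits of the matrices \eqref{eq-A}. Letting $\tau_n\to0$ gives $6\cI-L$, whose diagonal entry is $d=4$. Letting $K_2\to\infty$ and then $\gamma\to1$ gives $L$, with $d=2$. The eigenvalues and eigenvectors of $L$ are
\[
 z_j=4\sin^2\frac{j\pi}{2M},\qquad y^{(j)}=\Big(\sin\frac{ij\pi}M\Big)_{i=1}^{M-1},\qquad j=1,\dots,M-1,
\]
and the vectors $y^{(j)}$ have equal length.

\emph{Part 1.} Let $\cA=g(L)$ with $g=6-z$ or $g=z$. The vector $y=y^{(1)}+y^{(M-1)}$ vanishes at the even indices, so $x=\cA^{-1}Ly$ is in the range of $\Pi$. The quotient $\|\cS_\omega x\|_{\cA}^2/\|x\|_{\cA}^2$ is the mean of the two numbers $(1-\omega g(z_j)/d)^2$, $j=1,M-1$, with weights proportional to $z_j^2/g(z_j)$. As $M\to\infty$, we have $z_1^2/g(z_1)\to0$ and $z_{M-1}\to4$. The quotient therefore tends to $(1-\omega/2)^2$ for $g=6-z$ and to $(1-2\omega)^2$ for $g=z$.

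\emph{Part 2.} Let $\lambda_1\le\cdots\le\lambda_{M-1}$ be the eigenvalues of $\cA$, and put
\[
 R(\cA)=\min_{1\le j\le M/2}\frac{\lambda_{j+M/2-1}}{\lambda_j}.
\]
Suppose that $\varrho=\|\cS_\omega\Pi\|_{\cA}<1$ for some $\omega$ and $\cP$. The range of $\Pi$ has dimension at least $M/2$. It meets the span of the eigenvectors of $\cA$ with $|1-\omega\lambda_j/d|>\varrho$ only in zero. Hence at least $M/2$ eigenvalues satisfy $1-\varrho\le\omega\lambda_j/d\le1+\varrho$, and so $R(\cA)\le(1+\varrho)/(1-\varrho)$. Thus
\[
 \inf_{\omega,\cP}\|\cS_\omega\Pi\|_{\cA}\ge\frac{R(\cA)-1}{R(\cA)+1}.
\]
The right side is continuous in $\cA$ and invariant under scaling, so we may evaluate it at the limit $L$.

Since $\sin(t+c)/\sin t=\cos c+\sin c\cot t$, the quotient $z_{j+M/2-1}/z_j$ decreases with $j$. Consequently $R(L)=z_{M-1}/z_{M/2}=1+\cos(\pi/M)$. Letting $M\to\infty$ gives the lower bound $1/3$.
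\end{Proof}

\begin{Remark}
Part 2 includes direct interpolation on any splitting in which at most half of the points are C-points. Linear interpolation was adopted in \cite{Yue} to keep the coarse matrices Toeplitz. With the weight \eqref{eq-weight}, it loses nothing in the worst case.
\end{Remark}

\section{Conclusion}

For the time-space FE matrices of one-dimensional MTFADEs on uniform spatial meshes, the best worst-case two-level factor with one Jacobi sweep and coarsening by two is exactly $1/3$. Linear interpolation and an explicit weight attain it, with no condition linking the step sizes, orders and coefficients. The proof combines a positive superposition of rational symbols with an exact treatment of their boundary terms.

We do not claim that the Gauss-Seidel constant $3/5$ or the multilevel constants $1/8$ and $2/11$ are sharp. Our upper bounds do not cover direct interpolation. For the plain V-cycle, the recursion in Theorem \ref{th-multi} gives only the level-dependent bound $1-(8/9)^J$.

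\begin{thebibliography}{99}

\bibitem{Yue}
X. Q. Yue, Y. H. Xu, S. Shu, M. H. Liu and W. P. Bu,
Time-space finite element adaptive AMG for multi-term time fractional advection diffusion equations,
arXiv: 1708.02126.

\bibitem{PangSun}
H. K. Pang and H. W. Sun,
Multigrid method for fractional diffusion equations,
J. Comput. Phys. 231 (2012), pp. 693-703.

\bibitem{JiangXu}
Y. J. Jiang and X. J. Xu,
Multigrid methods for space fractional partial differential equations,
J. Comput. Phys. 302 (2015), pp. 374-392.

\bibitem{CBQW}
M. H. Chen, W. P. Bu, W. Y. Qi and Y. T. Wang,
Uniform convergence of multigrid finite element method for time-dependent Riesz tempered fractional problem,
arXiv: 1711.08209.

\bibitem{BNWX}
J. P. Borthagaray, R. H. Nochetto, S. Wu and J. Xu,
Robust BPX preconditioner for fractional Laplacians on bounded Lipschitz domains,
arXiv: 2103.12891.

\bibitem{FHMP}
M. Faustmann, P. Hilbert, A. Mira\c{c}i and D. Praetorius,
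Robust multigrid on adaptive meshes for the integral fractional Laplacian,
arXiv: 2611.06577.

\bibitem{ChenDeng}
M. H. Chen and W. H. Deng,
Convergence proof for the multigrid method of the nonlocal model,
arXiv: 1605.05481.

\bibitem{Ahmad}
D. Ahmad, M. Donatelli, M. Mazza, S. Serra-Capizzano and K. Trotti,
A note on the convergence of multigrid methods for the Riesz-space equation and an application to image deblurring,
arXiv: 2403.16352.

\bibitem{Hackbusch}
W. Hackbusch,
Multi-grid methods and applications,
Springer (1985).

\bibitem{ErvinRoop}
V. J. Ervin and J. P. Roop,
Variational formulation for the stationary fractional advection dispersion equation,
Numer. Methods Partial Differ. Equ. 22 (2006), pp. 558-576.

\bibitem{HLNS}
X. Huang, X. L. Lin, M. K. Ng and H. W. Sun,
Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations,
arXiv: 2102.01371.

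\bibitem{Notay}
Y. Notay,
Convergence analysis of perturbed two-grid and multigrid methods,
SIAM J. Numer. Anal. 45 (2007), pp. 1035-1044.

\bibitem{NotayVass}
Y. Notay and P. S. Vassilevski,
Recursive Krylov-based multigrid cycles,
Numer. Linear Algebra Appl. 15 (2008), pp. 473-487.

\bibitem{XuZik}
J. Xu and L. Zikatanov,
Algebraic multigrid methods,
Acta Numer. 26 (2017), pp. 591-721.

\end{thebibliography}
\end{document}
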